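\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{Stability of Distributed Internal Model Frequency Control: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Zhu and Lian state two stability theorems for linear power network models whose net loads are finite sums of sinusoids. We prove their exponential stability theorem, in which the load frequencies are known, with Gershgorin's disc theorem in place of their Lyapunov estimates and network small-gain theorem. The proof also assigns any desired decay rate. Their second theorem concerns a simplified model in which only the number of load frequencies and an upper bound on them are known. We show that it is false as stated. We prove it under an additional bound on the unknown parameter, and we construct internal models for which that bound always holds.
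\end{abstract}

\section{Introduction}
Renewable generation makes the net load of a power grid fluctuate, and the grid frequency fluctuates with it. If the load is a sum of sinusoids, an internal model at each bus can remove its effect completely. The buses are coupled, however, and each of them should be able to tune its controller from local data. Kim, Zhu and Lian~\cite{KZL} give controllers of this kind. This paper shows that an elementary argument suffices for their analysis.

\textbf{Literature review.} Internal models are applied to frequency regulation in~\cite{Trip} for known load frequencies, in~\cite{Wang} for unknown ones, and in~\cite{Silani} for nonlinear exosystems. Those controllers differ from the ones in~\cite{KZL}, and we know of no other proof of the two theorems of~\cite{KZL}. The proof of the first has four stages: a Lyapunov estimate at each bus, a comparison argument giving input-to-state stability, a network small-gain theorem (compare~\cite{DRW}), and a refinement of that theorem which tracks decay rates.

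The tools used below are classical. We take the controllers and error coordinates from~\cite{KZL}. They rest on backstepping~\cite{KKK} and on the adaptive internal models of~\cite{Nikiforov,SIM}. Diagonal dominance has served as a design criterion since Rosenbrock~\cite{Rosenbrock}; see~\cite{Chen} for a recent use in power systems.

\textbf{Contribution statement.} We treat both theorems of~\cite{KZL}, using the numbering of its arXiv version.

(1) For known load frequencies we prove Theorem~4.1 of~\cite{KZL} in full. The key observation is that the off-diagonal entries in each row of the closed-loop matrix involve only gains selected \emph{before} the diagonal entry of that row. With a diagonal internal model, the buses can therefore make the matrix diagonally dominant one row at a time. This replaces all four stages above, and it gives any prescribed decay rate.

(2) For unknown load frequencies, Theorem~5.1 of~\cite{KZL} cannot be proved as printed, because Section~\ref{sec:ex} gives a counterexample. Its proof uses a parameter bound (Claim~B there) that fails for some internal models. We prove convergence with this bound as a hypothesis, by a shortened form of the Lyapunov argument in~\cite{KZL}. We then construct internal models that satisfy the bound. The conclusion that a convergent design always exists thus survives, with the control and adaptive laws unchanged.

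No lemma of~\cite{KZL} is used.

\textbf{Notations.} We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms, and $\one$ for a column of ones. The symbols $\prec$ and $\preceq$ denote the definite and semidefinite orders. Time arguments are omitted.

\section{System Model}
The model is that of~\cite{KZL}. All variables are deviations from nominal values.

\subsection{Power network model}
The finite set $\VV$ of buses is split into generator buses $\GG$ and load buses $\LL$. Bus $i$ has neighbors $\NN_i$, phase angle $\theta_i$ and frequency $w_i$. It exports the power $P_{\NN_i}=\sum_{j\in\NN_i}t_{ij}(\theta_i-\theta_j)$. With mechanical power $P_{M_i}$ and controllable load $P_{C_i}$, put
\[
p_i\triangleq\begin{cases}P_{M_i}-P_{\NN_i},& i\in\GG,\\ -P_{C_i}-P_{\NN_i},& i\in\LL.\end{cases}
\]
Every bus then obeys
\begin{equation}
\dot\theta_i=w_i,\qquad m_i\dot w_i=-D_iw_i+p_i-P_{L_i},\label{swing}
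\end{equation}
where $m_i>0$, $D_i\ge0$ and $P_{L_i}$ is the net load.

\subsection{Load model}
The net load comes from an exosystem of order $n_i=2\ell_i$,
\[
\dot\chi_i=\Phi_i\chi_i,\qquad P_{L_i}=\Psi_i\chi_i .
\]
Here $\Phi_i$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-\rho_{i,l}^2&0\end{smallmatrix}\right]$ and frequencies $\rho_{i,l}>0$, $l=1,\dots,\ell_i$. In particular $\chi_i$ is bounded.

\begin{assumption}\label{a:obs}
Each pair $(\Psi_i,\Phi_i)$ is observable.
\end{assumption}

\subsection{Generator and load buses}
The turbine, the governor and the demand response follow
\begin{equation}
\begin{aligned}
T_{CH_i}\dot P_{M_i}&=-P_{M_i}+K_{m_i}P_{v_i},\\
T_{G_i}\dot P_{v_i}&=-P_{v_i}-(K_{e_i}/R_i)w_i+P_{ref_i},\\
\dot P_{C_i}&=b_i+c_iP_{C_i}-\lambda_i .
\end{aligned}\label{act}
\end{equation}
The constants in the first two lines are positive, and we set $\tau_i=T_{CH_i}/K_{m_i}$. The input is $P_{ref_i}$ for $i\in\GG$ and the price $\lambda_i$ for $i\in\LL$. Bus $i$ measures $w_i$, $P_{\NN_i}$ and its own states in~\eqref{act}, and it can communicate with its neighbors. It does not measure $P_{L_i}$.

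\section{Problem Statement}
\subsection{Case 1: Robust frequency control}
The goal is to steer \eqref{swing}--\eqref{act} to the manifolds
\begin{equation}
w_i^*=0,\quad P_{M_i}^*=P_{L_i}+P_{\NN_i},\quad P_{C_i}^*=-P_{L_i}-P_{\NN_i},\label{man1}
\end{equation}
and
\begin{equation}
\begin{aligned}
P_{v_i}^*&=\tau_i\dot P_{M_i}^*+P_{M_i}^*/K_{m_i},\quad
P_{ref_i}^*=T_{G_i}\dot P_{v_i}^*+P_{v_i}^*,\\
\lambda_i^*&=b_i+c_iP_{C_i}^*-\dot P_{C_i}^* .
\end{aligned}\label{man2}
\end{equation}
The power mismatch $\delta_i\triangleq p_i-P_{L_i}$ equals $P_{M_i}-P_{M_i}^*$ for $i\in\GG$ and $P_{C_i}^*-P_{C_i}$ for $i\in\LL$. By~\eqref{swing},
\begin{equation}
\delta_i=m_i\dot w_i+D_iw_i.\label{delta}
\end{equation}

\begin{assumption}\label{a:known}
Bus $i$ knows $\Phi_i$ and $\Psi_i$.
\end{assumption}

\subsection{Case 2: Robust adaptive frequency control}
Here \eqref{act} is dropped and $P_{M_i}$ or $P_{C_i}$ is the input, so bus $i$ sets $p_i$ directly. The goal is~\eqref{man1}, that is, $w_i\to0$ and $\delta_i\to0$.

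\begin{assumption}\label{a:unknown}
Bus $i$ knows $\ell_i$ and a number $\rho_{\max}$ that is at least as large as every $\rho_{i,l}$.
\end{assumption}

\section{Controller Synthesis for Robust Frequency Control}
\subsection{Local internal models}
Call $(M_i,N_i)\in\mathbb R^{n_i\times n_i}\times\mathbb R^{n_i}$ \emph{admissible} if it is controllable and $M_i$ is Hurwitz. Bus $i$ picks such a pair and runs
\begin{equation}
\dot\eta_i=M_i\eta_i+N_ip_i.\label{im}
\end{equation}
The spectra of $M_i$ and $\Phi_i$ are disjoint, $(M_i,N_i)$ is controllable and $(\Psi_i,\Phi_i)$ is observable. Under these conditions the Sylvester equation
\begin{equation}
T_i\Phi_i-M_iT_i=N_i\Psi_i\label{syl}
\end{equation}
has a unique solution $T_i$, and it is nonsingular~\cite{SB}. Put $\vartheta_i=T_i\chi_i$ and $\Lambda_i^*=\Psi_iT_i^{-1}$. Then
\[
\dot\vartheta_i=M_i\vartheta_i+N_iP_{L_i},\qquad P_{L_i}=\Lambda_i^*\vartheta_i .
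\]
The manifold of $\eta_i$ is $\vartheta_i$. In terms of $z_i\triangleq\eta_i-\vartheta_i-m_iN_iw_i$, equations \eqref{swing} and \eqref{im} become
\begin{align}
\dot z_i&=M_iz_i+g_iw_i,\label{z}\\
\dot w_i&=e_iw_i+(p_i-\Lambda_i^*\eta_i)/m_i+\Lambda_i^*z_i/m_i,\label{w}
\end{align}
where $g_i=(m_iM_i+D_iI)N_i$ and $e_i=\Lambda_i^*N_i-D_i/m_i$.

\subsection{Controller design}
The last term of~\eqref{w} is the only unmeasured term in the plant and internal model equations. For a linear function $y$ of the plant and internal model states, let $\DD y$ be its time derivative computed with that term deleted at every bus. Thus
\begin{equation}
\dot y=\DD y+\sum_{j\in\VV}\frac{\partial y}{\partial w_j}\frac{\Lambda_j^*z_j}{m_j}.\label{D}
\end{equation}
Given gains $k_{i,l}$, write $a_{i,l}=e_i+k_{i,l}$ and define the backstepping variables
\begin{align*}
x_{i,1}&=w_i,\\
x_{i,2}&=m_i(\DD+k_{i,1})x_{i,1}=p_i-\Lambda_i^*\eta_i+m_ia_{i,1}w_i,\\
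x_{i,3}&=\tau_i(\DD+k_{i,2})x_{i,2}\qquad(i\in\GG).
\end{align*}
The control law selects the inputs so that
\begin{equation}
\begin{aligned}
\DD x_{i,3}&=-k_{i,3}x_{i,3},&& i\in\GG,\\
\DD x_{i,2}&=-k_{i,2}x_{i,2},&& i\in\LL.
\end{aligned}\label{law}
\end{equation}
The only input in the first line is $P_{ref_i}$, with coefficient $1/T_{G_i}$. The only input in the second is $\lambda_i$, with coefficient $1$. So \eqref{law} determines the inputs, from local signals and the neighbors' values of $w_j$ and $\DD w_j$.

We have $\partial x_{i,2}/\partial w_i=m_ia_{i,1}$. Since $\dot P_{\NN_i}=\sum_jt_{ij}(w_i-w_j)$, we also have $\partial x_{i,3}/\partial w_j=\tau_it_{ij}$ for $j\in\NN_i$, and
\[
\frac{\partial x_{i,3}}{\partial w_i}=\tau_i\Big(m_ia_{i,1}a_{i,2}-\sum_{j\in\NN_i}t_{ij}\Big).
\]
By~\eqref{D}, the closed loop consists of~\eqref{z} and
\begin{equation}
\begin{aligned}
\dot x_{i,1}&=-k_{i,1}x_{i,1}+x_{i,2}/m_i+\Lambda_i^*z_i/m_i,\\
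\dot x_{i,2}&=-k_{i,2}x_{i,2}+x_{i,3}/\tau_i+a_{i,1}\Lambda_i^*z_i,\\
\dot x_{i,3}&=-k_{i,3}x_{i,3}+\tau_ia_{i,1}a_{i,2}\Lambda_i^*z_i\\
&\quad+\tau_i\sum_{j\in\NN_i}t_{ij}\Big(\frac{\Lambda_j^*z_j}{m_j}-\frac{\Lambda_i^*z_i}{m_i}\Big),
\end{aligned}\label{cl}
\end{equation}
with $x_{i,3}$ and its equation omitted for $i\in\LL$. Stacking all $x_{i,l}$ and $z_i$ gives a linear system $\dot x=Ax$.

\subsection{Frequency stability guarantee}
Let $r_{i,l}$ be the sum of the absolute values of the off-diagonal entries of $A$ in the row of $x_{i,l}$.

\begin{algorithm}[t]
\caption{Design at bus $i$ for a decay rate $\sigma>0$}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $M_i=-2\sigma\diag(1,\dots,n_i)$ and $N_i=\frac{\sigma}{2\sigma m_i+D_i}\one$.
\STATE Solve~\eqref{syl} and send $\Lambda_i^*/m_i$ to the neighbors.
\STATE For $l=1,2$, and then $l=3$ if $i\in\GG$, choose $k_{i,l}\ge r_{i,l}+\sigma$.
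\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t1}
Let Assumptions~\ref{a:obs} and~\ref{a:known} hold, and apply \eqref{im} and \eqref{law} with admissible pairs.

(i) If $A$ is Hurwitz, the states are globally exponentially stable with respect to \eqref{man1}, \eqref{man2} and $\vartheta_i$. The inputs also converge exponentially to their manifolds.

(ii) Admissible pairs and gains that make $A$ Hurwitz always exist. For every $\sigma>0$, Algorithm~\ref{alg1} finds a choice for which all eigenvalues of $A$ have real part at most $-\sigma$.
\end{theorem}

\begin{remark}\label{r:print}
Expanding~\eqref{law} gives formula (16) of~\cite{KZL}, with the derivatives inside its starred signals evaluated by $\DD$. Its variables $\hat x_{i,3}$ ($i\in\GG$) and $\hat x_{i,2}$ ($i\in\LL$) must be read as $x_{i,3}$ and $-x_{i,2}$, which corrects one sign in each. The matrix printed in (17)--(18) of~\cite{KZL} also differs from~\eqref{cl} in some signs and constant factors. The proof of (ii) does not use these, so it applies verbatim to the printed matrix.
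\end{remark}

\section{Controller Synthesis for Robust Adaptive Frequency Control}
\subsection{Controller design}
Now $\Lambda_i^*$ is unknown. Bus $i$ keeps~\eqref{im}, maintains an estimate $\Lambda_i$, and applies
\begin{equation}
p_i=\Lambda_i\eta_i-(m_ik_i-D_i)w_i.\label{law2}
\end{equation}
With $\hat\Lambda_i=\Lambda_i-\Lambda_i^*$, equation~\eqref{w} becomes
\begin{equation}
\dot w_i=(\Lambda_i^*N_i-k_i)w_i+\Lambda_i^*z_i/m_i+\hat\Lambda_i\eta_i/m_i.\label{w2}
\end{equation}

\subsection{Projected parameter estimator}
Fix $\gamma_i>0$ and the projection radius of~\cite{KZL},
\begin{equation}
\beta_i=\big((\rho_{\max}^2+1)\ell_i+\|M_i\|_F\big)/\|N_i\|.\label{beta}
\end{equation}
The estimate is updated by
\begin{equation}
\begin{aligned}
\dot\Lambda_i^T&=J_i-(\|J_i\|+\gamma_i)h_i,\qquad J_i=-w_i\eta_i/m_i,\\
h_{i,q}&=\tfrac12\sgn(\Lambda_{i,q}-\beta_i)+\tfrac12\sgn(\Lambda_{i,q}+\beta_i),
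\end{aligned}\label{ad}
\end{equation}
for $q=1,\dots,n_i$. We allow $\sgn(0)$ to be any number in $[-1,1]$ and require the equations to hold almost everywhere. Absolutely continuous solutions then exist from every initial state, and they can be continued as long as they stay bounded~\cite{Filippov}.

\subsection{Frequency stability guarantee}
The test matrix of~\cite{KZL} is
\[
\bar A_i=\begin{bmatrix}-k_i+\beta_i\|N_i\|+\dfrac{\beta_i^2}{4m_i^2}& g_i^T/2\\[2mm] g_i/2&\dfrac{M_i+M_i^T}{2}+2I\end{bmatrix}.
\]

\begin{theorem}\label{t2}
Let Assumptions~\ref{a:obs} and~\ref{a:unknown} hold, and apply \eqref{im}, \eqref{law2} and \eqref{ad} with admissible pairs.

(i) Suppose that for every $i$,
\begin{equation}
\bar A_i\prec0\quad\text{and}\quad\|\Lambda_i^*\|\le\beta_i.\label{cond}
\end{equation}
Then every solution extends to $[0,\infty)$, and $w_i\to0$, $\delta_i\to0$ and $\eta_i-\vartheta_i\to0$.

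(ii) Each bus can choose an admissible pair and a gain $k_i$, from $\ell_i$, $\rho_{\max}$, $m_i$ and $D_i$ alone, such that \eqref{cond} holds for all loads allowed by the assumptions.
\end{theorem}

Theorem~5.1 of~\cite{KZL} omits the second condition in~\eqref{cond}. Section~\ref{sec:ex} shows that the conclusion can fail without it.

\section{Analysis}
\subsection{Proof of Theorem~\ref{t1}}
(i) By \eqref{act}, \eqref{man2}, \eqref{delta} and~\eqref{cl}, the state errors at bus $i$ are $w_i=x_{i,1}$ and
\begin{align*}
\eta_i-\vartheta_i&=z_i+m_iN_ix_{i,1},\\
\delta_i&=x_{i,2}+(D_i-m_ik_{i,1})x_{i,1}+\Lambda_i^*z_i,\\
P_{v_i}-P_{v_i}^*&=\tau_i\dot\delta_i+\delta_i/K_{m_i}\\
&=x_{i,3}+(\text{linear terms in }x_{i,1},z_i,x_{i,2}).
\end{align*}
This is a triangular, invertible linear change of variables. Hence the errors are exponentially stable when $\dot x=Ax$ is. By \eqref{act} and~\eqref{man2}, the input errors are linear combinations of the state errors and their derivatives. They are therefore linear in $x$ and decay as well.

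(ii) Gershgorin's theorem~\cite[Thm.~6.1.1]{HJ} states that every eigenvalue of $A$ lies in a disc centered at a diagonal entry, with radius the sum of the absolute values of the other entries in that row. We check that Algorithm~\ref{alg1} puts every disc in $\{\operatorname{Re}s\le-\sigma\}$.

The pair in Step~1 is admissible, because $M_i$ has distinct negative diagonal entries and $N_i$ has no zero entry. By~\eqref{z}, the disc of the $q$th component of $z_i$ has center $-2\sigma q$ and radius
\[
|g_{i,q}|=\frac{\sigma\,|D_i-2\sigma qm_i|}{2\sigma m_i+D_i}\le\sigma q .
\]
By~\eqref{cl}, the disc of $x_{i,l}$ has center $-k_{i,l}$, and its radius $r_{i,l}$ involves no gains other than $k_{i,1},\dots,k_{i,l-1}$. So Step~3 can be carried out, and it gives $-k_{i,l}+r_{i,l}\le-\sigma$. \hfill$\blacksquare$

\begin{remark}
A diagonal $M_i$ is only a convenience. Take any admissible pair, and scale $N_i$ down until $\|(sI-M_i)^{-1}g_i\|_\infty<1$ for all $\operatorname{Re}s\ge0$. Then run Steps~2 and~3. If $A$ had an eigenvalue $s$ with $\operatorname{Re}s\ge0$, its eigenvector would satisfy $z_i=(sI-M_i)^{-1}g_ix_{i,1}$. An entry of largest modulus would then be some $x_{i,l}$, whose row gives $|s+k_{i,l}|\le r_{i,l}<k_{i,l}$. This is impossible, so $A$ is Hurwitz.
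\end{remark}

\subsection{Proof of Theorem~\ref{t2}}
Equations \eqref{z}, \eqref{w2} and \eqref{ad} involve a single bus, so we drop the index $i$ and put $\xi=(w,z^T)^T$. We use Barbalat's lemma~\cite[Lemma~8.2]{Khalil}: if $\phi$ is uniformly continuous and $\int_0^t\phi$ has a finite limit, then $\phi\to0$.

\textbf{Claim A:} If $\xi$ and $\Lambda$ are bounded, then $\dot\xi$ is bounded. If in addition $w\to0$, then $\delta\to0$.
\begin{IEEEproof}
The signal $\eta=z+mNw+\vartheta$ is bounded, and hence so are $\dot\xi$, $\dot\eta$ and $\dot\Lambda$. By~\eqref{w2}, $\dot w$ is then Lipschitz. If $w\to0$, Barbalat's lemma gives $\dot w\to0$, and \eqref{delta} gives $\delta\to0$.
\end{IEEEproof}

(i) Let $V=\frac12\|\xi\|^2+\frac12\|\hat\Lambda\|^2$. The term $\hat\Lambda J$ cancels $w\hat\Lambda\eta/m$, so almost everywhere
\begin{align*}
\dot V={}&(\Lambda^*N-k)w^2+w\Lambda^*z/m+wg^Tz+z^TMz\\
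&-(\|J\|+\gamma)\hat\Lambda h .
\end{align*}
We have $h_q>0$ only if $\Lambda_q\ge\beta\ge\Lambda_q^*$, and $h_q<0$ only if $\Lambda_q\le-\beta\le\Lambda_q^*$. Thus $\hat\Lambda h\ge0$. Also $\Lambda^*N\le\beta\|N\|$ and $w\Lambda^*z/m\le\beta^2w^2/(4m^2)+\|z\|^2$. Therefore $\dot V\le\xi^T\bar A\xi$.

Since $\bar A\prec0$, the signals $\xi$ and $\Lambda$ are bounded, the solution is global, and $\int_0^\infty\|\xi\|^2<\infty$. By Claim~A and Barbalat's lemma, $\xi\to0$. Hence $w\to0$ and $\eta-\vartheta\to0$, and Claim~A gives $\delta\to0$.

(ii) Let $U$ be the $n\times n$ matrix with ones strictly above the diagonal and zeros elsewhere. For a large number $\mu\ge2$, take
\[
M=\mu M^0,\qquad M^0=(2n+1)U-n\one\one^T,\qquad N=\one .
\]
The last nonzero entry of $U^j\one$ is in position $n-j$ for $0\le j<n$, so $(U,\one)$ is controllable. Scaling and state feedback preserve controllability, so $(M^0,\one)$ and $(M,N)$ are controllable too. Moreover,
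\[
M^0+(M^0)^T=\one\one^T-(2n+1)I\preceq-(n+1)I .
\]
Thus $M$ is Hurwitz and, as $n\ge2$, the lower right block of $\bar A$ is negative definite. By the Schur complement, $\bar A\prec0$ for all large $k$ once $\mu$ is fixed.

It remains to choose $\mu$ so that $\|\Lambda^*\|\le\beta$. By the single-input pole placement theorem~\cite[Ch.~3]{Kailath}, the map
\[
L\mapsto\det(sI-M^0-\one L)
\]
is an affine bijection from row vectors to monic polynomials of degree $n$. It sends $n\one^T$ to $s^n$, because $U$ is nilpotent. It sends $\Lambda^*/\mu$ to $\prod_l(s^2+\rho_l^2/\mu^2)$, because $M+N\Lambda^*=T\Phi T^{-1}$ by~\eqref{syl}. Hence $\Lambda^*/\mu\to n\one^T$ as $\mu\to\infty$, uniformly over frequencies at most $\rho_{\max}$.

Every entry of $M^0$ is $-n$ or $n+1$, and both values occur. Consequently
\[
\|\Lambda^*\|\,\|N\|/\mu\to n^2<\|M^0\|_F .
\]
For all $\mu$ above a threshold that depends only on $\ell$ and $\rho_{\max}$, we get $\|\Lambda^*\|\le\|M\|_F/\|N\|\le\beta$. \hfill$\blacksquare$

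\begin{remark}
The proof of (i) never uses formula~\eqref{beta}. One may therefore keep any admissible pair with $M_i+M_i^T\prec-4I$. It suffices to replace $\beta_i$, in \eqref{ad} and in $\bar A_i$, by the supremum of $\|\Lambda_i^*\|$ over the allowed frequencies, and to take $k_i$ large. This supremum is finite because, by pole placement, $\Lambda_i^*$ is a polynomial in the frequencies.
\end{remark}

\section{Counterexample}\label{sec:ex}
We show that $\bar A_i\prec0$ alone does not imply convergence. At any one bus take $\ell=1$, $\rho_1=\rho_{\max}=1$, $\Psi=[1,0]$ and
\[
M=-\diag(3,4),\qquad N=\one,\qquad P_L=\cos t+3\sin t .
\]
The pair is admissible and $M+2I\prec0$, so $\bar A\prec0$ for large $k$. The periodic solution of $\dot\vartheta=M\vartheta+NP_L$ is
\[
\vartheta=\big(\sin t,\ (\cos t+13\sin t)/17\big)^T .
\]
Hence $\Lambda^*=[-10,17]$, whereas $\beta=7/\sqrt2<5$.

Start from $\Lambda(0)=0$. By~\eqref{ad}, $\Lambda_q$ decreases whenever it exceeds $\beta$ and increases whenever it is below $-\beta$. So $|\Lambda_q|\le\beta$ at all times. The state $\xi$ then solves a linear equation with bounded coefficients and exists for all $t\ge0$.

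Suppose that $w\to0$. Then $z\to0$ by~\eqref{z}, so $\eta-\vartheta\to0$, and $\delta\to0$ by Claim~A. But at the times $t=2\pi j$ we have $\vartheta=(0,1/17)^T$ and $P_L=1$. At these times \eqref{law2} gives
\[
\delta=\Lambda_2/17-1+o(1)\le-12/17+o(1),
\]
a contradiction. The frequency deviation therefore does not converge to zero, whatever the gains $k$ and $\gamma$.

The faulty step in Claim~B of~\cite{KZL} equates the trace norms of $T\Phi T^{-1}$ and $\Phi$. The trace norm is not invariant under similarity.

\section{Conclusion}
When the load frequencies are known, the closed-loop matrix can be made diagonally dominant by local choices, and Gershgorin's theorem yields exponential stability at any prescribed rate. When they are unknown, the adaptive controller for the simplified model converges if $\bar A_i\prec0$ and the projection radius bounds the true parameter. The latter condition is not automatic, but a suitable internal model always ensures it.

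\end{document}
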